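# The time needed to infer the prior in routing games with public signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traffic information system can infer the prior of road users by sending public signals and observing the resulting Wardrop equilibria. Verbree and Cherukuri showed that finitely many steps suffice. We determine how fast it can be done. The setting is theirs: a fixed common prior, known continuous and strictly increasing costs, exact observations, and at least two states with different equilibria. Each day one state is drawn independently and one signal is sent. Suppose that all prior probabilities are at least a known $\epsilon$. If the equilibrium of every state is unaffected by small doubts about that state, the minimax expected number of days is $\log_2\ln(1/\epsilon)/(1-\pi^*)+O(1)$ as $\epsilon\to0$. Here $\pi^*$ is the largest true probability of a set of states that share an equilibrium. In all other games the number of days is bounded independently of $\epsilon$. For games of the first kind we also find the exact leading constant for signals supported on at most two states, the type used in earlier procedures. With $m$ states it is larger by a factor of at least $m-1$. Finally, we treat fixed schemes and unknown $\epsilon$.

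## I. Introduction

A traffic information system (TIS) can steer drivers by choosing what to reveal about accidents, weather and other uncertain conditions. The effect of a message depends on what the drivers believed before receiving it, and the TIS may not know this prior. Verbree and Cherukuri [1] showed that it can be recovered exactly from equilibrium flows. If two of the $m$ states have different equilibria, some scheme with $m$ public signals identifies the prior, and an iterative algorithm finds such a scheme.

Their guarantee is finite termination, with no bound on the time. In Remarks III.13 and III.15 they raise two issues that bear on it. First, the TIS cannot choose which signal of its scheme is sent, because this depends on the state. Second, each signal that their algorithm learns from involves only two states. They suggest that richer signals could shorten the search, but their analysis does not extend to such signals. This paper settles both issues through matching lower and upper bounds.

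*Literature review.* Bayesian persuasion [2] has been applied to routing with a known prior [3], [4], and designs that tolerate deviations in the users' beliefs are studied in [5]. For learning the prior from flows, the closest work is [1]. From it we take the idea of moving slightly away from a full-information equilibrium to obtain an equality constraint.

Li and Lin [6], [7] learn the prior of a single receiver with finitely many actions, to a prescribed accuracy, and prove regret bounds. Like [1], they estimate ratios of prior probabilities by separate binary searches with two-state signals. Harris et al. [8] optimize queries to a simulated receiver, where the sender may choose the message. Chen et al. [9] test a receiver's bias under a known prior. They show that the sample complexity is governed by the probability of sending a useful signal, an idea we also use. We know of no earlier bounds on the time needed for exact identification in routing games.

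*Setup and contributions.* We keep the model of [1] and draw the states independently from a true distribution $\pi$ of full support. A state is *rigid* if its equilibrium persists when users attach small probabilities to other states. A game is rigid if all its states are. All prior probabilities are at least $\epsilon$, and asymptotic statements refer to $\epsilon\to0$ with the game and $\pi$ fixed. We prove the following.

1. In a rigid game the minimax expected number of days is
$$\frac{\log_2\ln(1/\epsilon)}{1-\pi^*}+O(1),$$
where $\pi^*$ is the largest probability of a set of states with a common equilibrium. In any other game it is bounded (Theorem III.10). The lower bound covers all adaptive randomized procedures. The upper bound uses a single binary search for all $m-1$ unknowns.
2. In a rigid game, restricting signals to two states changes the leading constant to $\max\{(m-1)/(1-\pi^*),\,1/\min_s\pi_s\}$ (Theorem IV.1). This is the limit for any refinement of the method of [1] that learns only from such signals.
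3. One fixed scheme that identifies all these priors needs $\Theta(\ln(1/\epsilon))$ signals in a rigid game. Otherwise $m$ signals suffice (Propositions IV.3 and III.9).
4. If $\epsilon$ is unknown, the optimal time is bounded, grows arbitrarily slowly, or is doubly logarithmic, according as no state, some but not all states, or all states are rigid (Theorem IV.4).

*Organization.* Section II defines the problem. Section III determines the optimal time. Section IV treats two-state signals, fixed schemes and unknown $\epsilon$. Section V concludes.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. The unit vectors are $\mathbf e_s$, the indicator vector of $A\subseteq[m]$ is $\mathbf 1_A$, and $\mathbf 1=\mathbf 1_{[m]}$. We set $v(A)=\sum_{s\in A}v_s$ and write $v\circ v'$ for the entrywise product. A *weight* is a nonzero vector in $\mathbb R^m_{\ge0}$. For weights with the same support, Hilbert's projective distance is
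$$\rho(v,v')=\max_{s,\ell}\ln\frac{v_sv'_\ell}{v'_sv_\ell},$$
with $s,\ell$ ranging over the support. It is unchanged by scaling either weight, or by multiplying both entrywise by the same positive vector.

## II. Model and problem statement

A unit demand travels from one origin to one destination in a directed network. Let $\mathcal H$ be the polytope of feasible edge-flows and let $d$ be its dimension. In each state $s\in[m]$, every edge has a known, nonnegative, continuous and strictly increasing cost function. The vector of edge costs in state $s$ under the flow $f$ is $C^s(f)$.

If the users' belief is proportional to a weight $v$, the Wardrop edge-flow $F(v)$ is the unique $f\in\mathcal H$ with
$$\sum_s v_s\,C^s(f)^\top(g-f)\ge0\qquad\text{for all }g\in\mathcal H.\tag{1}$$
The map $F$ is continuous [1, Lemma III.2]. Since (1) is linear in $v$,
$$F(v)=F(v')=f\ \Longrightarrow\ F(av+bv')=f\quad\text{for all }a,b\ge0\text{ with }a+b>0.\tag{2}$$

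Put $f^s=F(\mathbf e_s)$. Grouping states with the same $f^s$ partitions $[m]$ into *classes* $A_1,\dots,A_k$. We write $f^A$ for the flow of class $A$. If $k=1$, then $F$ is constant by (2) and nothing can be learned. As in [1], we assume $k\ge2$ throughout.

A *scheme* is a finite list of weights, called *signals*, that sum to $\mathbf 1$. In state $s$, the signal $\phi$ is sent with probability $\phi_s$. Users with prior $q>0$ then form a posterior proportional to $\phi\circ q$, and the TIS observes $F(\phi\circ q)$. We work with edge-flows because the priors consistent with a path-flow depend only on its edge-flow [1, Corollary III.9].

Each day the TIS announces a scheme, a state is drawn independently from $\pi>0$, one signal is sent, and the flow is observed. As in [1], the prior does not change between days. A *procedure* chooses each scheme, possibly at random, from the past states, signals and flows. Computation is not counted. Put
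$$\pi_{\min}=\min_s\pi_s,\qquad \pi^*=\max_j\pi(A_j),$$
and number the classes so that $\pi(A_1)=\pi^*$. For $0<\epsilon<1/m$, let $\Delta_\epsilon$ be the set of priors with all entries at least $\epsilon$.

**Definition II.1** *(Identification time).* The identification time $\tau$ is the first day after which the true prior is the only element of $\Delta_\epsilon$ consistent with the observed flows. The minimax time is
$$T(\epsilon)=\inf_{\text{procedures}}\ \sup_{q\in\Delta_\epsilon}\mathbb E_q[\tau].$$

**Definition II.2** *(Rigidity).* State $s$ is rigid if $F(\mathbf e_s+u)=f^s$ for all sufficiently small $u\ge0$. The game is rigid if every state is rigid.

A state is rigid if, at its equilibrium, one path carries all traffic and is strictly cheaper than the others. This is the usual situation under light congestion. State $s$ is not rigid if two paths used at $f^s$ have different costs, at that flow, in another state. In [1, Example III.5], the two-path game is rigid and the four-path game has exactly one rigid state.

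To *request* a signal $\phi$ means to scale it so that $\max_s\phi_s=1$, and to announce the scheme $(\phi,\mathbf 1-\phi)$ until $\phi$ is sent. Zero vectors are omitted from schemes. A request takes $1/\pi^\top\phi\le1/\pi_{\min}$ days in expectation.

### A. Main idea and motivating example

**Example II.3** *(Two links).* Split $[m]$ into nonempty sets $A$ and $B$, and let $0<\gamma<1$. Two parallel links have costs $(\gamma f_1,\ \gamma f_2+1)$ in the states of $A$, and $(\gamma f_1+1,\ \gamma f_2)$ in the states of $B$. Put $W=\ln\frac{1+\gamma}{1-\gamma}$. All traffic takes link 1 if $v(A)\ge e^Wv(B)$, and link 2 if $v(B)\ge e^Wv(A)$. Between these thresholds the traffic splits, which gives an equation for the prior.

The method of [1] searches for this window $m-1$ times, using one pair of states each time. Scaling all of $A$ against all of $B$ finds the window in one search. The signals involved can also be sent with probability at least $\min\{\pi(A),\pi(B)\}$. We will see that small perturbations of the successful signal then reveal the whole prior. •

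## III. The optimal identification time

We first study when flows determine the prior. We then prove the lower bound and give a procedure that attains it.

### A. Regular flows

Let $G(f)$ be the smallest face of $\mathcal H$ containing $f$. Call $f$ *balanced for* $v\in\mathbb R^m$ if
$$\sum_sv_s\,C^s(f)^\top(g-f)=0\qquad\text{for all }g\in G(f).$$
Informally, the routes in use are equally costly under $v$. The condition is linear in $v$. Let $X$ be the set of flows that are balanced for at least one $\mathbf e_s$. Flows outside $X$ are *regular*.

**Lemma III.1** *(Balanced flows).* Let $v,v'$ be weights.

(a) $F(v)$ is balanced for $v$.

(b) If $f,f'$ are balanced for $v$ and $G(f)=G(f')$, then $f=f'$.

(c) $X$ is finite and contains every $f^s$ and every vertex of $\mathcal H$.

(d) If $v,v'$ differ in exactly one entry and $F(v)$ is regular, then $F(v')\ne F(v)$.

*Proof.* The flow $f=F(v)$ lies in the relative interior of $G(f)$. For $g\in G(f)$ and small $\eta>0$, apply (1) to both $g$ and $f-\eta(g-f)$. This gives (a).

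For (b), the two balance conditions give $\sum_sv_s(C^s(f)-C^s(f'))^\top(f-f')=0$. As the costs are strictly increasing, $f=f'$.

By (b), each pair of a face and a state contributes at most one point to $X$. The rest of (c) follows from (a) and the definition.

Finally, if $F(v)=F(v')$, this flow is balanced for $v-v'$. In (d) that vector is a nonzero multiple of some $\mathbf e_s$, so the flow would lie in $X$. ∎

Let $\omega(\eta)=\sup\{\|F(v)-F(v')\|:\rho(v,v')\le\eta\}$. Probability vectors at $\rho$-distance at most $\eta$ differ by at most $e^\eta-1$ in each entry. Uniform continuity on the simplex therefore gives $\omega(\eta)\to0$ as $\eta\to0$. Since $X$ is finite, we can fix $w>0$ such that
$$\rho(v,v')\le w,\ F(v)\ne F(v')\ \Longrightarrow\ F(v)\text{ or }F(v')\text{ is regular}.\tag{3}$$

An *anchor* is a signal with positive entries whose flow is regular. The next two lemmas show how to find one and how to use it.

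**Lemma III.2** *(Finding an anchor).* Suppose that the flows of two positive signals $\phi,\phi'$ are known and differ. Then an anchor can be found with at most $\max\{0,\lceil\log(\rho(\phi,\phi')/w)\rceil\}$ requests. Each requested signal has entries $\phi_s^{1-t}(\phi'_s)^t$ for some $t\in(0,1)$.

*Proof.* Request the entrywise geometric mean of the pair. Its flow differs from that of at least one member, which gives a new pair with different flows at half the distance. Once the distance is at most $w$, apply (3). ∎

**Lemma III.3** *(One anchor suffices).* Given an anchor $\phi$ and its flow, at most $m+d-2$ further requests determine $q$ among all positive priors. The requested signals can be kept arbitrarily close to $\phi$ in the distance $\rho$.

*Proof.* We maintain an anchor $\psi$, its flow $f$, and an index $i$. Initially $\psi=\phi$ and $i=1$. The union of $X$ and all faces not containing $f$ is compact and does not contain $f$. Choose any $\eta>0$ such that $\omega(\eta)$ is less than the distance from $f$ to this union. Request the signal $\psi'$ obtained by multiplying $\psi_i$ by $e^{-\eta}$. Its flow $f'$ is regular and satisfies $G(f')\supseteq G(f)$.

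If the inclusion is strict, replace $(\psi,f)$ by $(\psi',f')$ and keep $i$. This happens at most $d-1$ times, because a regular flow is not a vertex. Otherwise record $(\psi,\psi')$ as the pair for $i$, and increase $i$. Stop when pairs have been recorded for $i=1,\dots,m-1$.

Suppose that a prior $q'\ne q$ produces the same flows. The ratios $q'_s/q_s$ are not all equal, so their minimum and maximum occur at different indices. One of these indices, say $i$, is less than $m$. With the appropriate sign,
$$r=\pm\bigl(q'-(q'_i/q_i)\,q\bigr)$$
is a weight with $r_i=0$. Let $(\psi,\psi')$ be the pair for $i$, with flows $f,f'$. By Lemma III.1(a) and linearity, $f$ is balanced for $\psi\circ r$ and $f'$ is balanced for $\psi'\circ r$. These two weights are equal, because $r_i=0$. As $G(f)=G(f')$, Lemma III.1(b) gives $f=f'$. This contradicts Lemma III.1(d), applied to $\psi\circ q$ and $\psi'\circ q$. ∎

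**Lemma III.4** *(Consequences of rigidity).*

(a) If $s$ is not rigid, there are $\ell\ne s$ and $\delta\in(0,1]$ such that $F(\mathbf e_s+t\mathbf e_\ell)$ is regular for $0<t\le\delta$.

(b) In a rigid game there is $W>0$ such that, for every class $A$ and weight $v$,
$$v(A)>e^Wv(A^c)\ \Longrightarrow\ F(v)=f^A.\tag{4}$$

*Proof.* If every $\ell\ne s$ admitted some $t_\ell>0$ with $F(\mathbf e_s+t_\ell\mathbf e_\ell)=f^s$, then (2) would make $s$ rigid. So for some $\ell$ we have $F(\mathbf e_s+t\mathbf e_\ell)\ne f^s$ for all $t>0$. These flows tend to $f^s$ as $t\to0$, and $X$ is finite. This proves (a).

For (b), choose $W>0$ so that $F(\mathbf e_s+u)=f^s$ for every $s$ and every $u\ge0$ with $u([m])\le e^{-W}$. Write $v=\sum_{s\in A}v_s(\mathbf e_s+u)$ with $u=(\mathbf 1_{A^c}\circ v)/v(A)$, and apply (2). ∎

### B. The lower bound

In this subsection the game is rigid and $W>0$ is any constant satisfying (4). Class $A$ *dominates* $v$ if $v(A)>e^Wv(A^c)$. A signal $\phi$ is *contested* if no class dominates $\phi\circ q$.

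**Lemma III.5** *(Contested signals are necessary).* Let all entries of $q$ exceed $\epsilon$. If the flows of finitely many signals determine $q$ within $\Delta_\epsilon$, at least $(m-1)/d$ of these signals are contested.

*Proof.* For each contested signal $\phi$, with flow $f$, require of $h\in\mathbb R^m$ that $\sum_s\phi_sh_sC^s(f)$ be orthogonal to all differences of feasible flows. This imposes $d$ linear equations per signal. If there are fewer than $m-1$ equations, they have a nonzero solution with $h([m])=0$.

For small $\eta>0$, the prior $q+\eta h$ lies in $\Delta_\epsilon$. It gives the same flows for the contested signals by (1). It gives the same flows for the others because domination is a strict inequality. ∎

**Lemma III.6** *(Waiting for signals).* Fix $U\subseteq[m]$ and $c>0$, and call $\phi$ *active* if $\phi(U)\le c\,\phi(U^c)$. For every procedure and prior, the expected number of active signals sent by day $\tau$ is at most $(\pi(U^c)+mc)\,\mathbb E_q[\tau]$.

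*Proof.* Under any scheme, the probability of an active signal is
$$\sum_{\phi\text{ active}}\pi^\top\phi\le\pi(U^c)+\sum_{\phi\text{ active}}\phi(U)\le\pi(U^c)+mc.$$
The event $\{\tau\ge i\}$ is determined before day $i$. Multiply the bound by its probability and sum over $i$. ∎

An uncontested signal can produce $k$ different flows, so it may carry more than one bit. The next proof shows that this does not improve the rate at which a contested signal can be found.

**Proposition III.7** *(Lower bound).* In a rigid game, put $L=\ln\frac1{m\epsilon}$ and $W'=W+\ln(2k-3)$. Then
$$T(\epsilon)\ \ge\ \frac{\log\dfrac{L}{(k-1)W'}+\dfrac{m-1}{d}-5}{1-\pi^*+me^{W-L/2}}.$$

*Proof.* *Step 1: A random prior.* Draw $t_2,\dots,t_k$ independently and uniformly from $[L/2,L]$, and let
$$q\ \propto\ \mathbf 1_{A_1}+\sum_{j\ge2}e^{-t_j}\mathbf 1_{A_j}.\tag{5}$$
All entries of $q$ exceed $\epsilon$. It suffices to bound $\mathbb E[\tau]$ for this random prior, and we may assume that it is finite.

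Define active signals by $U=A_1$ and $c=e^{W-L/2}$. If $\phi$ is not active, then $A_1$ dominates $\phi\circ q$ for every prior in (5). In particular, contested signals are active.

*Step 2: A fixed signal is rarely contested.* Suppose that no class dominates $v=\phi\circ q$. Let $A$ and $B$ be the classes of largest and second largest weight. Then $v(A)\le e^W(k-1)v(B)$, so
$$v(A^c)\le v(B^c)\le v(A)+(k-2)v(B)\le e^{W'}v(B)\le e^{W'}v(A).$$
One of $A,B$ differs from $A_1$. Hence, for some $j\ge2$,
$$e^{-W'}v(A_j^c)\le v(A_j)\le e^{W'}v(A_j^c).\tag{6}$$
For fixed $\phi$ and fixed $(t_i)_{i\ne j}$, condition (6) confines $t_j$ to an interval of length at most $2W'$. It therefore has probability at most $4W'/L$.

*Step 3: In each coordinate the search is binary.* Let $\xi$ consist of the procedure's random choices, the daily states, and the random numbers used to draw the signals. It is independent of $q$. Given $\xi$, the $n$-th active signal is determined by the flows of the preceding active signals.

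Let $N$ be the position of the first contested signal among the active ones. Fix $\xi$, an index $j\ge2$, and $(t_i)_{i\ne j}$. As $t_j$ varies, only two classes can dominate $\phi\circ q$ for a given $\phi$. They are $A_j$ and the heaviest of the other classes. Thus, on the event $N\ge n$, there are at most $2^{n-1}$ possibilities for the $n$-th active signal.

The probability that $N=n$ and this signal satisfies (6) for $j$ is therefore at most $2^{n-1}\cdot4W'/L$. Remove the conditioning and sum over $j$ and over positions. This gives
$$\mathbb P(N\le n)\le 2^n/M,\qquad M=\frac{L}{4(k-1)W'}.$$
Consequently
$$\mathbb E[N]\ge\sum_{0\le n\le\log M}(1-2^n/M)\ge\log M-2.$$

*Step 4: From signals to days.* By Lemma III.5, at least $N-1+(m-1)/d$ active signals are sent by day $\tau$. Take expectations and apply Lemma III.6. ∎

### C. An optimal procedure

To match the lower bound, the long search must use signals that are sent with probability at least $1-\pi^*$. Choose $\kappa\in(0,1)$ such that
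$$\|F(\mathbf e_s+u)-f^s\|<\tfrac12\min_{A\ne B}\|f^A-f^B\|\quad\text{for all }s\text{ and }0\le u\le\kappa\mathbf 1,\tag{7}$$
where the minimum is over classes. Let $\beta^s$ have entry $1$ at $s$ and $\kappa$ elsewhere, and put $\sigma^A=\epsilon\mathbf 1_A+\mathbf 1_{A^c}$. The signal $\beta^s$ favours one state by a fixed factor, while $\sigma^A$ suppresses a whole class.

**Algorithm 1.**

1. For every class $A$ and all $s\in A$ and $\ell\notin A$, request the chain of signals
$$\beta^s,\quad\mathbf 1,\quad\sigma^A,\quad\sigma^A\circ\beta^\ell.$$
2. Select two consecutive signals of a chain whose flows differ. Find an anchor by Lemma III.2.
3. Determine the prior by Lemma III.3.

**Proposition III.8** *(Time of Algorithm 1).* Algorithm 1 determines every $q\in\Delta_\epsilon$ among all positive priors. Its expected duration is at most $\log\ln(1/\epsilon)/(1-\pi^*)+O(1)$, uniformly in $q$.

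*Proof.* Let $s$ maximize $q_s$, let $A$ be its class, and let $\ell$ maximize $q_\ell$ over $A^c$. Then
$$\beta^s\circ q/q_s=\mathbf e_s+u,\qquad \sigma^A\circ\beta^\ell\circ q/q_\ell=\mathbf e_\ell+u',$$
with $0\le u,u'\le\kappa\mathbf 1$. For the entries of $u'$ in $A$, this uses $q_\ell\ge\epsilon$. By (7), the two ends of this chain have different flows. So Step 2 is possible, and the algorithm is correct.

Steps 1 and 3 make at most $4m^2+m+d$ requests. If Step 2 selects the first or last pair of a chain, the distance is $\ln(1/\kappa)$, and it makes $O(1)$ requests. Each of these requests takes at most $1/\pi_{\min}$ days in expectation.

If Step 2 selects a middle pair $\mathbf 1,\sigma^A$, the distance is $\ln(1/\epsilon)$, and it makes at most $\log\ln(1/\epsilon)+O(1)$ requests. Each has the form $\epsilon^t\mathbf 1_A+\mathbf 1_{A^c}$, which is sent with probability at least $1-\pi^*$. ∎

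**Proposition III.9** *(Games that are not rigid).* Suppose that state $s$ is not rigid. For each $\epsilon$, one scheme with at most $m$ signals determines every $q\in\Delta_\epsilon$ among all positive priors. Moreover, $T(\epsilon)\le(m-1)/\pi_s$.

*Proof.* Take $\ell,\delta$ from Lemma III.4(a), and put
$$\phi^\ell=\mathbf e_s+\delta\epsilon\,\mathbf e_\ell,\qquad\phi^i=\phi^\ell+\eta\,\mathbf e_i\quad(i\ne s,\ell).$$
The flows $F(\phi^\ell\circ q)$ with $q\in\Delta_\epsilon$ form a compact set disjoint from $X$. For small $\eta\in(0,1]$, all $m-1$ signals therefore have regular flows for every $q\in\Delta_\epsilon$.

Suppose that $q'$ gives the same flows as $q$, and rescale it so that $q'_s=q_s$. Lemma III.1(d), applied to $\phi^\ell\circ q$ and $\phi^\ell\circ q'$, gives $q'_\ell=q_\ell$. The same argument with $\phi^i$ then gives $q'_i=q_i$.

Dividing these signals by $m-1$ and adding the remainder yields a scheme. Requesting them one at a time takes at most $(m-1)/\pi_s$ days in expectation. ∎

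Propositions III.7–III.9 together prove the main result.

**Theorem III.10** *(Optimal identification time).* Fix a game with at least two classes and a distribution $\pi>0$. As $\epsilon\to0$,
$$T(\epsilon)=\begin{cases}\dfrac{\log\ln(1/\epsilon)}{1-\pi^*}+O(1)&\text{if the game is rigid},\\[2mm]O(1)&\text{otherwise}.\end{cases}$$

The $O(1)$ terms depend on the game and on $\pi$. For the two-link game, our bounds determine this dependence as well.

**Example III.11** *(Two links, continued).* In Example II.3 we have $k=2$, $d=1$ and $X=\{(1,0),(0,1)\}$. Both (3) and (4) hold with $w=W=\ln\frac{1+\gamma}{1-\gamma}$.

The signals $\mathbf 1_A+\epsilon e^{-W}\mathbf 1_B$ and $\epsilon e^{-W}\mathbf 1_A+\mathbf 1_B$ are known in advance to give the flows $(1,0)$ and $(0,1)$. Their distance is $2\ln(1/\epsilon)+2W$. Apply Lemma III.2 to them, and then Lemma III.3. Every requested signal is sent with probability at least $1-\pi^*$, up to a loss in Lemma III.3 that can be made arbitrarily small. Together with Proposition III.7, this gives
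$$m-6-o(1)\ \le\ (1-\pi^*)\,T(\epsilon)-\log\frac{\ln(1/\epsilon)}{W}\ \le\ m+1+o(1).$$
Thus the number of states is added to the length of the search, rather than multiplying it. •

## IV. Two-state signals, fixed schemes and unknown $\epsilon$

### A. Signals supported on two states

Let $T_2(\epsilon)$ be the minimax time over procedures whose signals all have at most two nonzero entries. Requests remain possible, since the remainder $\mathbf 1-\phi$ can be split into one-state signals. The algorithm of [1] ignores the flow of its remainder signal, so the same splitting puts it in this family.

We first describe the two-state search of [1] and [6] in logarithmic coordinates. Let the game be rigid, let $s,\ell$ lie in different classes, and put $x=\ln(q_s/q_\ell)$. By (2), (4) and continuity, there is $b\in[-W,W]$ such that $F(\mathbf e_\ell+e^y\mathbf e_s)=f^\ell$ exactly when $y\le b$. The *test at $y$* is the signal
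$$\mathbf e_s+e^{y-b}\,\mathbf e_\ell.\tag{8}$$
Its flow is $f^\ell$ exactly when $x\le y$. If $y<x\le y+w$, its flow is regular by (3), and it determines $x$ by Lemma III.1(d).

Suppose that $x$ is known to lie in an interval $(y,y']$ of length at most $D$, where $D\ge w$. Bisect until the length is at most $w$, and then test at the left endpoint. This determines $x$ with at most $\lceil\log(D/w)\rceil+1$ tests.

**Theorem IV.1** *(Cost of two-state signals).* Fix a rigid game with at least two classes and a distribution $\pi>0$. As $\epsilon\to0$,
$$T_2(\epsilon)=(\lambda+o(1))\log\ln(1/\epsilon),\qquad\lambda=\max\Bigl\{\frac{m-1}{1-\pi^*},\ \frac1{\pi_{\min}}\Bigr\}.$$
In particular, $\lim_{\epsilon\to0}T_2(\epsilon)/T(\epsilon)\ge m-1$.

*Proof.* *Step 1: Two families of priors.* We make two choices of sets $V\subseteq J\subsetneq[m]$, and write $U=V^c$.

- In the first, $V=J$ consists of one state of probability $\pi_{\min}$.
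- In the second, $V=A_1^c$, and $J$ omits just one state of $A_1$.

For the lower bound it suffices to prove $T_2(\epsilon)\ge(|J|/\pi(V)-o(1))\log\ln(1/\epsilon)$ for both choices.

Let $M=\lfloor L/(9W)\rfloor$, with $L$ as in Proposition III.7. Take $q_s\propto e^{-3Wa_s}$, where the $a_s$ are independent. They are uniform on $\{2M,\dots,3M-1\}$ for $s\in V$, uniform on $\{0,\dots,M-1\}$ for $s\in J\setminus V$, and zero outside $J$. This gives $M^{|J|}$ equally likely priors in $\Delta_\epsilon$.

Define active signals by $U$ and $c=e^{W-3WM}$. An inactive signal with at most two nonzero entries has the same flow for all these priors. If it is supported in $U$, this holds because the $a_s$ on $U$ are fixed in the first family, and $U$ is a class in the second. If it is supported on $s\in U$ and $\ell\in V$, the class of $s$ dominates.

*Step 2: Counting histories.* Fix a procedure with finite expected time, and fix $\xi$ as in Proposition III.7. Call a day *branching* if the priors of the family that are consistent with the past do not all give the same flow on that day. The signal sent on such a day is active and is supported on two states $s<\ell$ in different classes.

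Record the letter $1$ if its flow is $f^s$, the letter $2$ if it is $f^\ell$, and $0$ otherwise. By (4), the letter $0$ confines $3W(a_s-a_\ell)$ to an interval of length $2W$, and so determines $a_s-a_\ell$. In all three cases the letter determines the flow.

On a branching day, $a_s-a_\ell$ was not already determined. The pairs that receive the letter $0$ therefore form a forest, so there are at most $m-1$ of them. Distinct priors produce distinct words by their identification times, since their histories first differ on a branching day.

There are at most $2^{n+1}(n+1)^{m-1}$ words of length at most $n$ with at most $m-1$ zeros. Hence, for fixed $\eta>0$, all but a vanishing fraction of the priors need more than $(1-\eta)|J|\log M$ active signals. This holds uniformly in $\xi$ and in the procedure. Since $\log M=\log\ln(1/\epsilon)+O(1)$ and $c\to0$, Lemma III.6 gives the lower bound.

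*Step 3: Assigning the searches.* For the upper bound, put $n=\lceil\log(\ln(1/\epsilon)/w)\rceil+1$. For states in different classes, write $s\ll\ell$ if $\ln(q_s/q_\ell)\le-n$. Test this for every such ordered pair. Whenever neither $s\ll\ell$ nor $\ell\ll s$, determine $q_s/q_\ell$ by searching $(-n,n]$. All of this takes $O(\log n)$ days in expectation.

The order of any two prior probabilities from different classes is now known. Choose a state $s_0$, with class $A$, such that $q_{s_0}\ge q_\ell$ for all $\ell\notin A$. Create one search for each $i\ne s_0$:

- If $i\notin A$, search for $q_i/q_{s_0}$, and assign the search to $i$.
- If $i\in A$ and $q_i<q_\ell$ for some $\ell\notin A$, search for $q_i/q_\ell$, and assign the search to $i$.
- For any other $i\in A$, search for $q_{s_0}/q_i$. This search is shared by the states outside $A$.

These ratios determine $q$. Discard each search of the first two kinds whose answer is known. Discard a shared search if some $q_i/q_\ell$ with $\ell\notin A$ is known, because the search for $q_\ell/q_{s_0}$ then answers it.

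In each remaining shared search, $\ell\ll i$ for all $\ell\notin A$. Once $q_\ell/q_{s_0}$ is known, state $\ell$ can advance this search by tests on the pair $(\ell,i)$. To do so, translate the current interval into one for $\ln(q_\ell/q_i)$, and intersect it with $(-\ln(1/\epsilon),-n]$.

Every search thus needs at most $n$ tests in total, all at values $y\le-n$. By (8), a test performed by state $s$ has entry $1$ at $s$ and one other nonzero entry, which is at most $e^{W-n}$.

*Step 4: Running the searches together.* Each day, give every state the next test of its own search. A state outside $A$ whose own search is finished takes a test of an open shared search. A state $s$ with no test takes the signal $\mathbf e_s$. Multiply these $m$ signals by $\alpha=1/(1+me^{W-n})$. Their sum is then at most $\mathbf 1$, so one-state signals complete them to a scheme.

Say that $s$ has a *turn* when its signal is sent through the occurrence of state $s$. This has probability $\alpha\pi_s$, independently across days. Let $\tau_s$ be the day of the $n$-th turn of $s$. Let $\tau_0$ be the day on which the states outside $A$ complete $(m-1)n$ turns in total.

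The search assigned to $s$ ends by day $\tau_s$. While a shared search is open, every turn outside $A$ performs a test. At most $(m-1)n$ tests are needed altogether, so the shared searches end by day $\tau_0$.

The variables $\tau_0,\dots,\tau_m$ are negative binomial, with means at most $\lambda n/\alpha$ and variances $O(n)$. Their expected maximum is therefore at most $\lambda n/\alpha+O(\sqrt n)$. As $\alpha\to1$, the upper bound follows. ∎

**Remark IV.2** *(The algorithm of [1]).* That algorithm is exponentially slower than even the two-state optimum. Fix a rigid game and an initial scheme, and take $q_2=\epsilon$ and $q_1\ge1/m$. In each iteration, the ratio $\phi_1/\phi_2$ of its second signal decreases by a factor of at most two. The class of state 1 therefore dominates for $\log(1/\epsilon)-O(1)$ iterations, during which the algorithm cannot stop. •

### B. Robustness of a fixed scheme

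The schemes of [1] continue to identify all priors near the one for which they were built [1, Lemma IV.2]. By Proposition III.9, a scheme of the same size can cover all of $\Delta_\epsilon$ if the game is not rigid. In rigid games this is impossible for small $\epsilon$.

**Proposition IV.3** *(Size of a fixed scheme).* In a rigid game, let $z(\epsilon)$ be the least number of signals in a scheme whose flows determine every prior within $\Delta_\epsilon$. With $L,W'$ as in Proposition III.7,
$$\frac{(m-1)L}{4d(k-1)W'}\ \le\ z(\epsilon)\ \le\ (m-1)\Bigl\lceil\frac{2\ln(1/\epsilon)}{w}\Bigr\rceil+1.$$

*Proof.* Under the random prior (5), each signal is contested with probability at most $4(k-1)W'/L$, by Step 2 of that proof. By Lemma III.5, at least $(m-1)/d$ signals are always contested. Taking expectations gives the lower bound.

For the upper bound, choose a spanning tree on $[m]$ whose edges join different classes. For each of its edges, take the tests (8) at $y=-\ln(1/\epsilon)+iw$, where $0\le i<\lceil2\ln(1/\epsilon)/w\rceil$. One of the intervals $(y,y+w]$ contains the true logarithmic ratio, and that test determines it. Scale the tests so that their sum is at most $\mathbf 1$, and add the remainder. ∎

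### C. No known lower bound on the prior

Finally, let a procedure $P$ be chosen without knowledge of $\epsilon$, and require identification among all positive priors. Write $T_P(\epsilon)$ for the supremum of its expected identification time over $q\in\Delta_\epsilon$.

**Theorem IV.4** *(Three regimes).* Fix a game with at least two classes and a distribution $\pi>0$.

(a) If no state is rigid, some procedure has bounded $T_P$.

(b) If some but not all states are rigid, every procedure has $T_P(\epsilon)\to\infty$ as $\epsilon\to0$. However, for every function $g$ with $g(\epsilon)\to\infty$, some procedure has $T_P(\epsilon)\le g(\epsilon)$ for all small $\epsilon$.

(c) If all states are rigid, some procedure has $T_P(\epsilon)=(1+o(1))\log\ln(1/\epsilon)/(1-\pi^*)$, and no procedure has a smaller leading constant.

*Proof.* (a) For each $s$, take $\ell,\delta$ from Lemma III.4(a) and request $\phi=\mathbf e_s+\delta\mathbf e_\ell$. If its flow is regular, let $r$ be the distance from this flow to $X$. Choose $\eta>0$ such that $\|F(v+u)-F(v)\|<r$ for all weights $v$ with $1\le v([m])\le2$ and all $0\le u\le\eta\mathbf 1$. Then request $\phi+\eta\mathbf 1$.

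When $s$ maximizes $q_s$, we have $\phi\circ q/q_s=\mathbf e_s+t\mathbf e_\ell$ with $0<t\le\delta$, so the first flow is regular. Also $\eta q/q_s\le\eta\mathbf 1$, so the second signal is an anchor. With Lemma III.3, at most $3m+d$ requests are made.

(b) Let $r$ be a rigid state and put $q^j\propto\mathbf 1+j\mathbf e_r$. For each signal $\phi$, the flow $F(\phi\circ q^j)$ is the same for all large $j$. Indeed, it eventually equals $f^r$ if $\phi_r>0$, and it does not depend on $j$ if $\phi_r=0$.

Fix the randomness $\xi$ and a number $n$. By induction on the days, the first $n$ days are the same for all large $j$, so $\tau>n$ for all large $j$. Fatou's lemma gives $\mathbb E_{q^j}[\tau]\to\infty$.

For the upper bound, let $s$ be a state that is not rigid, and put $K=(m-1)/\pi_s$. Choose $\epsilon_i\downarrow0$ such that $g(\epsilon)\ge(i+1)K$ for all $\epsilon<\epsilon_i$. In stage $i$, request the signals of Proposition III.9 for $\epsilon_i$. If $\epsilon_{i+1}\le\epsilon<\epsilon_i$, then $T_P(\epsilon)\le(i+1)K\le g(\epsilon)$.

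(c) We use growing guesses, as in unbounded search [10]. Run Step 1 of Algorithm 1 with $\epsilon_i=\exp(-2^{i^2})$ for $i=1,2,\dots$, until two consecutive signals of a chain have different flows. Then run Steps 2 and 3, whose correctness needs no bound on the prior.

Put $x=\log\ln(1/\epsilon)$. For small $\epsilon$ and $q\in\Delta_\epsilon$, the final index satisfies $i\le\lceil\sqrt x\rceil$. The expected time is at most
$$\frac{i^2}{1-\pi^*}+O(i)\le\frac{x}{1-\pi^*}+O(\sqrt x).$$
The lower bound follows from $T_P\ge T$ and Theorem III.10. ∎

## V. Conclusions

For each game in the model of [1], we have determined the minimax time for inferring the prior up to an additive constant. Rigid games require one binary search on the logarithmic scale. Other games require none when a lower bound on the prior is known. In rigid games, signals involving many states improve on two-state signals by an asymptotic factor of at least $m-1$, which confirms the suggestion made in [1].

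The results assume exact observations and a common prior that stays fixed. We have not determined how the additive constant depends on a general network, nor the two-state constant for games that are not rigid.

## References

[1] J. Verbree and A. Cherukuri, "Inferring the prior in routing games using public signalling," arXiv:2109.05895.

[2] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, pp. 2590–2615, 2011.

[3] S. Das, E. Kamenica, and R. Mirka, "Reducing congestion through information design," in *Allerton Conference on Communication, Control, and Computing*, 2017.

[4] S. M. Griesbach, M. Hoefer, M. Klimm, and T. Koglin, "Public signals in network congestion games," arXiv:2205.09823.

[5] Y. Hu and B. L. Ferguson, "Robust information design with heterogeneous beliefs in Bayesian congestion games," arXiv:2604.10831.

[6] C. Li and T. Lin, "Information design with unknown prior," arXiv:2410.05533.

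[7] C. Li and T. Lin, "Learning to design information," arXiv:2611.05701.

[8] K. Harris, N. Immorlica, B. Lucier, and A. Slivkins, "Algorithmic persuasion through simulation," arXiv:2311.18138.

[9] Y. Chen, T. Lin, A. D. Procaccia, A. Ramdas, and I. Shapira, "Bias detection via signaling," arXiv:2405.17694.

[10] J. L. Bentley and A. C.-C. Yao, "An almost optimal algorithm for unbounded searching," *Information Processing Letters*, vol. 5, no. 3, pp. 82–87, 1976.
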